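\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fil}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\fopt}{f^{(\mathrm{opt})}}
\newcommand{\Loss}{\mathrm{Loss}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Polylogarithmic Buffers Are Necessary and Sufficient for Stochastic Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic question about stochastic networks is how much buffer space they need as they grow. For general networks, existing guarantees either hide network-dependent constants or grow linearly with the network size. This paper shows that the answer is polylogarithmic. In every network of $N$ queues with bounded per-slot traffic at each queue, a \emph{diffusive floating-queue} algorithm attains the optimal cost and delivers a $1-\eps$ fraction of the packets using buffers of size $O(\eps^{-1}\log^2 N)$. Nothing is assumed about degrees, correlations among links, or Lagrange multipliers, and the state distribution may be unknown. For $\eps\le 1/\sqrt{\ln N}$, a refinement needs only $O(\eps^{-1}\sqrt{\log N}\log^2 H)$, where $H$ is the largest route length. Conversely, there are networks with $H\le\log_2N$ in which every policy, even one that knows the future, needs $\Omega(\eps^{-1}\sqrt{\log N})$. The two bounds agree up to a factor $(\log\log N)^2$ for routes of polylogarithmic length. The growth with $N$ is caused by simultaneous transmissions: when packets move one at a time, a local blocking rule has a product-form steady state and needs buffers of size only $9/\eps$ in every network.
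\end{abstract}

\section{Introduction}
Stochastic network optimization concerns the control of queues in a random environment \cite{Neely}. In each slot a controller sees the state of the network and picks an action, which has a cost and lets packets move between queues. The drift-plus-penalty method, an extension of backpressure routing \cite{TE}, makes the average cost nearly optimal without knowing the statistics of the environment. It assumes that queues can store arbitrarily many packets.

Several works reduce the backlog of this method, by exponential Lyapunov functions \cite{NeelyED}, placeholder packets \cite{HN}, or last-in-first-out service \cite{LIFO}. Building on a heuristic of \cite{BCP}, Supittayapornpong and Neely \cite{SN} obtain a guarantee for finite buffers. Their \emph{floating queue} keeps at most $B$ real packets and represents the rest of the backlog by a counter. Its per-hop drop rate decays exponentially in $B$. That result requires a unique Lagrange multiplier and a sharply peaked dual function. Its constants, including the buffer size at which the decay starts, depend on the network and the state distribution. So it does not say whether small buffers suffice in a large network.

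Earlier bounds that cover general topologies are linear in the size of the network. With $N$ nodes, buffers of order $N/\eps$ give performance within $\eps$ of the optimum \cite{LMS}; see also \cite{GLS}. In adversarial routing, the corresponding overhead is the route length divided by $\eps$ \cite{ABS}. Scalability with fixed buffers has been studied for special structures, such as tandem queues \cite{Martin}, geometric wireless networks \cite{JMS}, and fork-join networks \cite{XLTL}. Even for a line, the throughput is usually found by approximation \cite{VTF}. In the model of \cite{SN}, a queue may have any number of neighbors, link rates may differ by any factor, and one global state drives all links.

This paper proves that the worst-case buffer size in that model is polylogarithmic in the number $N$ of queues. Let $\delta$ bound the traffic at a queue in one slot, and let $H\le N+1$ be the largest route length. The following buffer sizes concern attaining the optimal cost while losing at most a fraction $\eps$ of the packets \emph{end to end}.

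\begin{center}
\begin{tabular}{lll}
\hline
Networks & Buffer size & \\ \hline
All & $O(\delta\eps^{-1}\log N\log H)$ & Theorem \ref{thm:basic}\\
All, for $\eps\le1/\sqrt{\ln N}$ & $O(\delta\eps^{-1}\sqrt{\log N}\log^2H)$ & Theorem \ref{thm:refined}\\
Some, with $H\le\log_2N$ & $\Omega(\delta\eps^{-1}\sqrt{\log N})$ & Theorem \ref{thm:lower}\\
All in which packets move one at a time & $\lceil 9/\eps\rceil$ & Theorem \ref{thm:async}\\ \hline
\end{tabular}
\end{center}

Theorem \ref{thm:basic} also gives a network-uniform counterpart of the exponential law in \cite{SN}. After a fraction $\eps$ of the traffic is given up, the average per-hop drop rate is $\eps\exp(-\Omega(\eps B/(\delta\log N)))$ in every network.

The algorithm keeps the real queues of \cite{SN} and replaces their counters by ones that follow a discrete heat equation. A counter is exposed to the correlated noise of the whole network. We bound its variance by the entropy that a random walk on $N$ points can gain, which is $\ln N$. The refinement spreads the control effort evenly over the links by mixing several heat equations.

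Some of the tools have precedents. Diffusion is used for routing in \cite{AL}, and the accumulation of rounding errors under diffusion is studied in \cite{RSW,SS}. Bounding the gradient of a heat kernel by its entropy gain is a known device \cite{BDKY}, and Lemma \ref{lem:entropy} is related to the localization of electrical flows \cite{SRS}. Lemma \ref{lem:classes} turns an average congestion bound into a nearly uniform one by reweighting, in the spirit of \cite{CKMST}. The rule in Theorem \ref{thm:async} is a misanthrope process \cite{CT}. The product-form criterion for such processes is classical. The new point is a choice of rates that wastes only an $O(1/B)$ fraction of every link.

Section \ref{sec:model} gives the model. Section \ref{sec:dpp} uses the drift-plus-penalty method to reduce the problem to packet forwarding. Sections \ref{sec:alg} and \ref{sec:perf} present and analyze the algorithm. Section \ref{sec:lower} proves the lower bound, Section \ref{sec:async} treats asynchronous networks, and Section \ref{sec:concl} concludes.

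\section{System Model}
\label{sec:model}
The model is that of \cite{SN}. There are $N\ge3$ queues, numbered $1,\dots,N$, and node $0$ stands for the outside. A \emph{link} is an ordered pair $\ell=(i,j)$ of distinct nodes. We write $\ell\ni n$ if $n$ is an endpoint of $\ell$. Packets of different commodities are kept in different queues.

\subsection{Network State and Control Decision}
The states $S(t)$, $t=0,1,\dots$, are i.i.d.\ on a finite set, with an unknown distribution $\pi$. After seeing $S(t)$, the controller picks an action from a finite set that depends on $S(t)$. The state and the action determine a cost $f(t)$ and nonnegative integers $\mu_\ell(t)$. Here $\mu_{0n}(t)$ is the number of new packets offered to queue $n$, and the other $\mu_\ell(t)$ are link capacities. A packet that crosses a link $(n,0)$ is delivered.

A nonnegative link vector $u$ is \emph{$\delta$-bounded} if $\sum_{\ell\ni n}u_\ell\le\delta$ for every queue $n$. All possible vectors $\mu(t)$ are assumed $\delta$-bounded, for an integer $\delta\ge1$. A \emph{route} is a path from node $0$ to node $0$ through distinct queues, along links for which $\mu_\ell(t)$ can be positive. Let $H$ be the largest number of links on a route.

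For a link vector $u$ and a queue vector $q$, extended by $q_0=0$, define
\[
(\dv u)_n=\sum_iu_{in}-\sum_ju_{nj},\qquad \nabla_{(i,j)}q=q_i-q_j .
\]
Then $\langle q,\dv u\rangle=-\sum_\ell u_\ell\nabla_\ell q$. Products of link vectors are entrywise, and $x^+=\max[x,0]$.

\subsection{Finite Buffers}
The queues start empty. In slot $t$, link $\ell$ carries at most $\mu_\ell(t)$ packets, and a queue can send only packets that it held at the start of the slot. Unused capacity is filled with fake packets, so it does not change the cost. Packets may be rejected on entry or dropped later. At the end of each slot, every queue holds at most $B$ packets. (Checking for space before the departures, as in \cite{SN}, changes $B$ by at most $\delta$.)

\subsection{Stochastic Formulation}
Let $\fopt$ be the least expected cost of a stationary randomized policy that looks only at $S(t)$ and satisfies $\E[\dv\mu(t)]\le0$. Our only assumption is that such a policy exists. No policy that stabilizes infinite buffers has average cost below $\fopt$ \cite[Ch.~4]{Neely}.

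Let $A(T)=\sum_{t<T}\sum_n\mu_{0n}(t)$ and $M(T)=\sum_{t<T}\sum_\ell\mu_\ell(t)$. Let $\Loss(T)$ be $A(T)$ minus the number of packets delivered before time $T$. A policy \emph{achieves $(\eps,p)$} if
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[f(t)]\le\fopt
\quad\text{and}\quad
\limsup_{T\to\infty}\frac1T\,\E\big[\Loss(T)-\eps A(T)-pM(T)\big]\le0 .
\]
Thus $\eps$ is an allowance per packet, and $p$ is an average allowance per hop. Achieving $(\eps,0)$ means delivering a $1-\eps$ fraction of all offered packets at optimal cost. If lost packets are penalized, the cost rises by the penalty times the loss rate. By Little's law, the mean delay at a queue is at most $B$ divided by its throughput.

\section{Drift-Plus-Penalty Method}
\label{sec:dpp}

\subsection{Drift-Plus-Penalty Policy}
The policy keeps counters $Q_n(t+1)=(Q_n(t)-\sum_j\mu_{nj}(t))^++\sum_i\mu_{in}(t)$, with $Q(0)=0$. It picks the action that minimizes $Vf(t)+\langle Q(t),\dv\mu(t)\rangle$, breaking ties in a fixed way. Squaring the update and comparing with an optimal stationary policy gives the standard bound \cite{Neely}
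\begin{equation}
\label{eq:dpp}
\tfrac12\E\|Q(r)\|_2^2+V\sum_{t<r}\E[f(t)]\le r\,(N\delta^2+V\fopt),\qquad r\ge1 .
\end{equation}

\subsection{Balanced Problem}
A \emph{balanced input} is an i.i.d.\ sequence $\nu(t)$ of $\delta$-bounded integer link vectors whose mean $c$ satisfies $\dv c=0$. It plays the role of $\mu(t)$ in a network with no choice of action. Put
\[
F=\sum_nc_{0n},\qquad W=\sum_\ell c_\ell .
\]
Links with $c_\ell=0$ are ignored. A \emph{forwarding rule} knows the law of $\nu(t)$ and decides causally which packets move. It has \emph{loss $(\eps,p)$} if, for every balanced input and every $T$,
\begin{equation}
\label{eq:rule}
\E[\Loss(T)]\le(\eps F+pW)\,T+2NB .
\end{equation}

\begin{lemma}
\label{lem:reduce}
Suppose a forwarding rule with buffer size $B$ has loss $(\eps,p)$. Then there is a policy with buffer size $B$, which does not know $\pi$, that achieves both $(\eps,p)$ and $(\eps+pH,0)$.
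\end{lemma}
\begin{IEEEproof}
Divide time into epochs, where epoch $r$ has $r$ slots. In this proof only, constants in $O(\cdot)$ depend on the network and on $B$.

During epoch $r$, run the drift-plus-penalty policy on counters, starting from zero with $V=\sqrt r$. Record the $r$ counter vectors that it uses, but do not execute its actions. In each slot of epoch $r+1$, draw one recorded vector uniformly at random, and execute the drift-plus-penalty action for that vector and the current state. The action in epoch $1$ is arbitrary.

The expected cost per slot in epoch $r+1$ equals the expected average cost of the recorded run. By \eqref{eq:dpp}, this is at most $\fopt+O(r^{-1/2})$.

Given epoch $r$, the executed vectors $\mu(t)$ in epoch $r+1$ are i.i.d. Their mean $m$ is the average of the conditional means of the $r$ link vectors in the recorded run. The divergences of those $r$ vectors sum to at most $Q(r)$, and \eqref{eq:dpp} gives $\E\|Q(r)\|_2=O(r^{3/4})$. Their deviations from their conditional means are bounded martingale differences. Hence $\E\sum_n(\dv m)_n^+=O(r^{-1/4})$.

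Let $\hat\pi$ be the empirical distribution of the states in epoch $r$, so $\E\|\hat\pi-\pi\|_1=O(r^{-1/2})$. Let $\hat m$ be the mean that the executed vector would have if the state had law $\hat\pi$. Then $\E\|\hat m-m\|_1=O(r^{-1/2})$. For any set $U$ of queues, the $\hat m$-capacity leaving $U$ is at least $\sum_{n\in U}\hat m_{0n}-\sum_n(\dv\hat m)^+_n$. By the max-flow min-cut theorem, there is a flow $c\le\hat m$ that is a sum of flows along routes and has value
\[
F\ge\sum_n\hat m_{0n}-\sum_n(\dv\hat m)_n^+ .
\]
Keep each unit of $\mu_\ell(t)$ independently with probability $c_\ell/\hat m_\ell$, where $0/0=0$, and call the result $\nu(t)$. This rejects $O(r^{-1/4})$ offered packets per slot in expectation. Under $\hat\pi$, the sequence $\nu(t)$ would be a balanced input with mean $c$ and known law.

Split epoch $r+1$ into frames of $\lceil r^{1/4}\rceil$ slots, the last possibly shorter. At the start of each frame, empty the buffers and restart the forwarding rule for that law. The laws of the states of a frame under $\pi$ and $\hat\pi$ differ in total variation by at most $\lceil r^{1/4}\rceil\|\hat\pi-\pi\|_1$, and at most $N\delta$ packets are offered per slot. By \eqref{eq:rule}, the expected loss per slot in the epoch, including the packets left at the ends of frames, is at most $\E[\eps F+pW]+O(r^{-1/4})$.

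Finally, $F\le\sum_n\hat m_{0n}$, $W\le\sum_\ell\hat m_\ell$, and $W\le HF$. Summing over epochs proves the lemma, since the current epoch is a vanishing fraction of the elapsed time.
\end{IEEEproof}

The actions of this policy come from the usual drift-plus-penalty minimization. The flow $c$ is computed once per epoch. It remains to design forwarding rules.

\section{Diffusive Floating-Queue Algorithm}
\label{sec:alg}
The algorithm skips a small fraction of the transmission opportunities on each link. By skipping slightly more or fewer of them, it can shift backlog in either direction along the link. This freedom is used to make the backlog diffuse.

\subsection{Diffusion}
Let $c$ be any $\delta$-bounded link vector, not necessarily balanced, and let $0<\kappa\le1/(2\delta)$. The \emph{diffusion matrix} of $(c,\kappa)$ is given by
\[
Pq=q+\kappa\dv(c\nabla q).
\]
It is symmetric and nonnegative, its row sums are at most $1$, and its diagonal entries are at least $1/2$. Hence it does not increase the maximum norm, and its eigenvalues lie in $[0,1]$. Also,
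\begin{equation}
\label{eq:energy}
\langle q,(I-P)q\rangle=\kappa\sum_\ell c_\ell(\nabla_\ell q)^2 .
\end{equation}
The next lemma bounds the total effect of one slot on one queue. It allows any dependence among the links.

\begin{lemma}
\label{lem:entropy}
For every queue $x$ there are numbers $v_0,v_1,\ldots\ge0$ with $\sum_yv_y\le6\delta\kappa^{-1}\ln N$ such that
\[
\Var\big[(P^y\dv Z)_x\big]\le\alpha v_y
\]
for all $y\ge0$, all $\alpha>0$, and every random $\delta$-bounded vector $Z$ with $\E Z\le\alpha c$.
\end{lemma}
\begin{IEEEproof}
Put $\gamma=1/\ln N\in(0,1)$. For a queue vector $u\ge0$ with $\sum_nu_n\le1$ and a link $\ell=(i,j)$, let $\hat u_\ell=\max[u_i,u_j]$. Define
\[
\mathcal{I}(u)=\sum_\ell c_\ell(\nabla_\ell u)^2\,\hat u_\ell^{\gamma-1},
\]
where links with $\hat u_\ell=0$ are omitted from all sums. By H\"older's inequality,
$\sum_\ell Z_\ell\hat u_\ell^{1-\gamma}\le\delta\sum_nu_n^{1-\gamma}\le\delta N^\gamma=e\delta$.
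The Cauchy--Schwarz inequality therefore gives
\begin{equation}
\label{eq:cs}
\E\langle u,\dv Z\rangle^2\le e\delta\,\E\sum_\ell Z_\ell(\nabla_\ell u)^2\hat u_\ell^{\gamma-1}\le\alpha e\delta\,\mathcal{I}(u).
\end{equation}

Let $g(s)=s^{1+\gamma}$ and $\bar u_\ell=(u_i+u_j)/2$. The value $(Pu)_n$ is a convex combination that gives weight $2\kappa c_\ell$ to $\bar u_\ell$ for each $\ell\ni n$, and the remaining weight to $u_n$. By convexity,
\[
\sum_ng((Pu)_n)-\sum_ng(u_n)\le\sum_n\sum_{\ell\ni n}2\kappa c_\ell\,[g(\bar u_\ell)-g(u_n)] .
\]
On $(0,\hat u_\ell]$ we have $g''\ge\gamma\hat u_\ell^{\gamma-1}$. So, for a link between two queues, the two brackets add up to at most $-\frac\gamma4(\nabla_\ell u)^2\hat u_\ell^{\gamma-1}$. A link with endpoint $0$ has one bracket, equal to $g(\hat u_\ell/2)-g(\hat u_\ell)\le-\hat u_\ell^{1+\gamma}/2$, which obeys the same bound. Thus one application of $P$ lowers $\sum_ng(u_n)$ by at least $\kappa\gamma\,\mathcal{I}(u)/2$.

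Let $u^y$ be row $x$ of $P^y$. Then $u^{y+1}=Pu^y$ and $\sum_ng(u^0_n)=1$, so $\sum_y\mathcal{I}(u^y)\le2/(\kappa\gamma)$. By \eqref{eq:cs}, the numbers $v_y=e\delta\,\mathcal{I}(u^y)$ have the required properties.
\end{IEEEproof}

\subsection{Link Classes}
Diffusion requires a relative rate change of $\kappa\nabla_\ell q$ on link $\ell$. Identity \eqref{eq:energy} shows that these changes are small on average, but some links may be overloaded. The next lemma nearly removes the overload. In it, $\Phi_yw$ is the backlog deviation left by a disturbance $w$ after $y$ slots, and $\Gamma_yw$ is the rate change applied at that age.

\begin{lemma}
\label{lem:classes}
Let $\nu$ be one slot of a balanced input with mean $c$, and let $w=\nu-c$. Let $0<\kappa\le1/(2\delta)$, and let $K\ge1$ be an integer. There are linear maps $\Phi_y,\Gamma_y$, $y\ge0$, with
\begin{equation}
\label{eq:maps}
\Phi_0w=\dv w,\qquad\Phi_{y+1}w=\Phi_yw+\dv(c\,\Gamma_yw),
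\end{equation}
such that:
\begin{enumerate}
\item[(a)] $|(\Phi_yw)_n|\le2K\delta$ and $|(\Gamma_yw)_\ell|\le4\kappa\delta$ for all $y,n,\ell$;
\item[(b)] $\sum_y\E(\Phi_yw)_n^2\le6K^2\delta\kappa^{-1}\ln N$ for every queue $n$;
\item[(c)] the numbers $s_\ell=\sum_y\E(\Gamma_yw)_\ell^2$ satisfy $\sum_\ell c_\ell(s_\ell-4\kappa\delta)^+\le4\kappa\delta\,2^{-K}W$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
First fix a partition of the links into classes $E_1,\dots,E_K$, possibly empty. Let $c^k$ and $w^k$ agree with $c$ and $w$ on $E_k$ and vanish elsewhere. Let $P_k$ be the diffusion matrix of $(c^k,\kappa)$, and put $\xi^k=\dv w^k$. Define
\[
\Phi_yw=\sum_kP_k^y\xi^k,\qquad(\Gamma_yw)_\ell=\kappa\nabla_\ell P_k^y\xi^k\quad\text{for }\ell\in E_k .
\]
Then \eqref{eq:maps} holds. Property (a) follows from $|\xi^k_n|\le2\delta$. Property (b) follows from Lemma \ref{lem:entropy}, applied to each class, and Minkowski's inequality. By \eqref{eq:energy}, and because $\sum_y\lambda^{2y}(1-\lambda)\le1$ for $\lambda\in[0,1]$,
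\begin{equation}
\label{eq:class}
\sum_{\ell\in E_k}c_\ell s_\ell=\kappa\sum_y\E\langle\xi^k,P_k^{2y}(I-P_k)\xi^k\rangle
\le\kappa\,\E\|\xi^k\|_2^2\le2\kappa\delta\sum_{\ell\in E_k}c_\ell .
\end{equation}
The last step uses $\E(\xi^k_n)^2\le\delta\sum_{\ell\ni n}c^k_\ell$.

Now let weights $\rho_\ell\in[0,1]$ be given. Choose $E_k=\{\ell:2^{-k}<\rho_\ell\le2^{1-k}\}$ for $k<K$, and put the remaining links in $E_K$. For this partition, \eqref{eq:class} gives
\begin{equation}
\label{eq:game}
\sum_\ell\rho_\ell c_\ell(s_\ell-4\kappa\delta)\le4\kappa\delta\,2^{-K}W .
\end{equation}
The left side is linear in $\rho$, and there are finitely many partitions. By the minimax theorem, there is one probability distribution on partitions for which \eqref{eq:game} holds on average for every $\rho$.

Average the maps $\Phi_y,\Gamma_y$ under this distribution. Averaging preserves \eqref{eq:maps}, (a) and (b). By convexity, each new $s_\ell$ is at most the average of the old ones, so \eqref{eq:game} holds for every $\rho$. Taking $\rho_\ell$ to be the indicator of $s_\ell>4\kappa\delta$ proves (c).
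\end{IEEEproof}

\subsection{Real Queues and Counters}
Fix a balanced input and $\eps\in(0,1]$. Put $\eta=\eps/2$ and $\kappa_0=8\eta/B$, and assume $B\ge16\delta/\eta$. From now on, $P$ is the diffusion matrix of $(c,\kappa_0)$. Let $\Fil_t$ be the history before slot $t$. The algorithm keeps a real-valued counter vector $q(t)$, with $q(0)=0$, and a link vector $z(t)$. Both are determined by $\Fil_t$. Let $\bar z_\ell(t)$ be the point of $[-\eta,\eta]$ closest to $z_\ell(t)$.

\medskip
\noindent\textbf{Diffusive Floating-Queue Algorithm.} In every slot $t$:
\begin{enumerate}
\item Use each of the $\nu_\ell(t)$ opportunities on link $\ell$ independently with probability $1-\eta+\bar z_\ell(t)$. Let $Y_\ell(t)$ be the number used. On an entry link, a skipped opportunity is a rejected packet.
\item Each queue fills its used outgoing opportunities with real packets as long as it has any, and with fake packets afterwards. It stores the arriving real packets that fit and drops the others.
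\item Update the counters by
\begin{equation}
\label{eq:counter}
q(t+1)=q(t)+\dv Y(t)+\dv\big(c\,(z(t)-\bar z(t))\big).
\end{equation}
\end{enumerate}

Write $\tilde Y(t)=Y(t)-\E[Y(t)\mid\Fil_t]$. Since $\E[Y(t)\mid\Fil_t]=c\,(1-\eta+\bar z(t))$ and $\dv c=0$, the update is equivalent to
\begin{equation}
\label{eq:linear}
q(t+1)=q(t)+\dv(c\,z(t))+\dv\tilde Y(t).
\end{equation}
Two choices of $z(t)$ are considered.

\textbf{Basic version.} Take $z(t)=\kappa_0\nabla q(t)$. Each queue then needs only the rates of its own links and the counters of its neighbors. By \eqref{eq:linear},
\begin{equation}
\label{eq:basic}
q(t)=\sum_{s<t}P^{t-1-s}\dv\tilde Y(s).
\end{equation}

\textbf{Refined version.} Let $Z(t)=\nu(t)-Y(t)$ count the skipped opportunities. Then $\tilde Y(t)=w(t)+w'(t)$, where $w(t)=\nu(t)-c$ and $w'(t)=\E[Z(t)\mid\Fil_t]-Z(t)$. With the maps of Lemma \ref{lem:classes}, whose parameters are fixed in the proof of Theorem \ref{thm:refined}, put
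\begin{align*}
q^{(1)}(t)&=\sum_{s<t}\Phi_{t-1-s}\,w(s), & z^{(1)}(t)&=\sum_{s<t}\Gamma_{t-1-s}\,w(s),\\
q^{(2)}(t)&=\sum_{s<t}P^{t-1-s}\dv w'(s), & z^{(2)}(t)&=\kappa_0\nabla q^{(2)}(t).
\end{align*}
Take $z=z^{(1)}+z^{(2)}$. By \eqref{eq:maps}, \eqref{eq:linear} and induction, $q=q^{(1)}+q^{(2)}$. This version also uses only messages between neighbors, but a queue keeps one counter for each class of each partition in the mixture.

\section{Performance Analysis}
\label{sec:perf}
We first bound the drops in terms of the tails of $q(t)$ and $z(t)$, and then bound those tails.

\subsection{Average Drops}
\begin{lemma}
\label{lem:drops}
The expected number of packets dropped in step 2 during the first $T$ slots is at most
\[
\frac{NB}2+\sum_{t<T}\Big[10\eta W\max_n\Prob\{|q_n(t)|>B/16\}+12\sum_\ell c_\ell\,\E(|z_\ell(t)|-\eta)^+\Big].
\]
\end{lemma}
\begin{IEEEproof}
Fix a queue $n$, omit its index, and put $r=\sum_{\ell\ni n}c_\ell$. Let $a(t)$ and $b(t)$ be the sums of $Y_\ell(t)$ over its incoming and outgoing links. Then
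\begin{equation}
\label{eq:moments}
a+b\le\delta,\qquad\big|\E[a-b\mid\Fil_t]\big|\le\eta r,\qquad\E[(a-b)^2\mid\Fil_t]\le\delta r .
\end{equation}
By \eqref{eq:counter}, $q(t+1)=q(t)+a-b+\theta$, where $|\theta(t)|\le\sum_{\ell\ni n}c_\ell(|z_\ell(t)|-\eta)^+$.

Consider a comparison queue that treats all arrivals as real:
\[
R(0)=0,\qquad R(t+1)=\min[B,(R(t)-b)^++a]=R(t)+a-b+i-o .
\]
Here $i=(b-R(t))^+$ is the unused service and $o\ge0$ is the overflow. By induction, $R(t)$ is at least the real backlog, and $o(t)$ is at least the number of real drops in slot $t$.

Let $\chi$ be the odd function whose derivative is $1$ on $[0,B/8]$, falls linearly to $0$ on $[B/8,3B/8]$, and is $0$ beyond. Then $|\chi|\le B/4$, and $\chi'$ is $(4/B)$-Lipschitz. Put $X(t)=R(t)-B/2-\chi(q(t))$, so that $|X|\le B$. We have $X(t+1)=X(t)+U_1+U_2+i-o$, where
\[
U_1=a-b-\chi(q+a-b)+\chi(q),\qquad U_2=\chi(q+a-b)-\chi(q+a-b+\theta).
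\]
If $o>0$, then $R(t+1)=B$ and $X(t+1)\ge B/4$. If $i>0$, then $o=0$, $R(t+1)\le\delta$, and $X(t+1)\le0$. In all cases,
\begin{equation}
\label{eq:square}
(X(t)+U_1+U_2)^2=(X(t+1)+o-i)^2\ge X(t+1)^2+Bo/2 .
\end{equation}

If $|q(t)|\le B/16$, then $U_1=0$, because $\delta\le B/16$. In general, Taylor's formula and \eqref{eq:moments} give
\[
\big|\E[U_1\mid\Fil_t]\big|\le\eta r+2\delta r/B,\qquad\E[U_1^2\mid\Fil_t]\le\delta r .
\]
Also $|U_2|\le\min[|\theta|,B/2]$. Expand \eqref{eq:square} and use $(U_1+U_2)^2\le2U_1^2+2U_2^2$ to obtain
\[
\E[o(t)]\le\frac2B\,\E\big[X(t)^2-X(t+1)^2\big]+\Big(4\eta+\frac{12\delta}B\Big)r\,\Prob\{|q(t)|>B/16\}+6\,\E|\theta(t)| .
\]
We have $12\delta/B\le\eta$ and $X(0)=-B/2$. Summing over slots and queues proves the lemma, since each link meets at most two queues.
\end{IEEEproof}

\subsection{Performance of the Algorithm}
We use the following form of Bernstein's inequality. Let $u>0$ and $\Lambda\ge1$. Let $\Sigma$ be a finite sum of martingale differences, each at most $u/(2\Lambda)$ in absolute value. Suppose their conditional variances are bounded by constants that add up to at most $u^2/(4\Lambda)$. Then
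\begin{equation}
\label{eq:bern}
\Prob\{|\Sigma|>u\}\le2e^{-\Lambda},\qquad\E(|\Sigma|-u)^+\le ue^{-\Lambda}.
\end{equation}
Indeed, $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E e^{\pm2\Lambda\Sigma/u}\le e^\Lambda$. Hence $\Prob\{|\Sigma|>x\}\le2e^{\Lambda-2\Lambda x/u}$, and integration over $x\ge u$ gives the second bound.

In both theorems, $C$ is an absolute constant, $\eps\in(0,1]$ and $L\ge1$ are arbitrary, and the algorithm is run as in Lemma \ref{lem:re�duce}.

\begin{theorem}
\label{thm:basic}
In every network, if
\[
B\ge C\,\delta L\,\frac{\ln N}{\eps},
\]
then the basic version achieves $(\eps,\eps e^{-L})$ and $(\eps+\eps He^{-L},0)$.
\end{theorem}
\begin{IEEEproof}
Let $\Lambda=\lceil L\rceil+4\le6L$. The terms of $q_n(t)$ in \eqref{eq:basic} are martingale differences of size at most $2\delta$. Apply Lemma \ref{lem:entropy} to $Y(s)$ given $\Fil_s$, with $\alpha=1$. The conditional variances add up to at most $6\delta\kappa_0^{-1}\ln N=3\delta B\ln N/(4\eta)$. Hence \eqref{eq:bern} applies with $u=B/16$ once $B\ge768\Lambda\delta\ln N/\eta$.

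Since $\kappa_0B/8=\eta$, every link $\ell=(i,j)$ satisfies
\[
\E(|z_\ell|-\eta)^+\le\kappa_0\,\E\big[(|q_i|-B/16)^++(|q_j|-B/16)^+\big]\le\eta e^{-\Lambda}.
\]
By Lemma \ref{lem:drops}, the expected number of drops is at most $NB/2+32\eta e^{-\Lambda}WT\le NB/2+\eps e^{-L}WT$. The expected number of rejected packets is at most $2\eta FT=\eps FT$, and at most $NB$ packets remain in the buffers. So the rule has loss $(\eps,\eps e^{-L})$, and Lemma \ref{lem:reduce} completes the proof.
\end{IEEEproof}

\begin{theorem}
\label{thm:refined}
In every network, if
\[
B\ge C\,\delta\Big(L^2\,\frac{\sqrt{\ln N}}{\eps}+L\ln N\Big),
\]
then the refined version achieves $(\eps,\eps e^{-L})$ and $(\eps+\eps He^{-L},0)$.
\end{theorem}
\begin{IEEEproof}
Let $\Lambda=\lceil L\rceil+4$. Use Lemma \ref{lem:classes} with $K=2\Lambda$ and $\kappa=\eta^2/(128\Lambda\delta)$. Three quantities are bounded in turn.

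1) The terms of $q^{(2)}_n(t)$ have size at most $2\delta$. Since $\E[Z(s)\mid\Fil_s]\le2\eta c$, Lemma \ref{lem:entropy} bounds their total conditional variance by $\frac32\delta B\ln N$. So \eqref{eq:bern} applies with $u=B/32$ once $B\ge6144\Lambda\delta\ln N$. As in the previous proof, this also gives $\E(|z^{(2)}_\ell|-\eta/2)^+\le\eta e^{-\Lambda}/2$.

2) The terms of $q^{(1)}_n(t)$ are independent and centered. By (a) and (b), they have size at most $4\Lambda\delta$ and total variance at most $3072\Lambda^3\delta^2\ln N/\eta^2$. So \eqref{eq:bern} applies with $u=B/32$ once $B\ge3600\Lambda^2\delta\sqrt{\ln N}/\eta$.

3) The terms of $z^{(1)}_\ell(t)$ are independent and centered, with size at most $4\kappa\delta$ and total variance at most $s_\ell$. If $s_\ell\le8\kappa\delta$, then \eqref{eq:bern} applies with $u=\eta/2$. Otherwise,
\[
\E(|z^{(1)}_\ell|-\eta/2)^+\le\frac{s_\ell}{2\eta}\le\frac{s_\ell-4\kappa\delta}{\eta}.
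\]
By (c), the $c$-weighted sum of these last bounds is at most $4\kappa\delta2^{-K}W/\eta\le\eta e^{-\Lambda}W$.

Together,
\[
\Prob\{|q_n(t)|>B/16\}\le4e^{-\Lambda},\qquad\sum_\ell c_\ell\,\E(|z_\ell(t)|-\eta)^+\le2\eta e^{-\Lambda}W .
\]
Lemma \ref{lem:drops} bounds the expected drops by $NB/2+64\eta e^{-\Lambda}WT\le NB/2+\eps e^{-L}WT$. The proof ends as for Theorem \ref{thm:basic}.
\end{IEEEproof}

With $L=\max[1,\ln H]$, both versions achieve $(2\eps,0)$. This gives the first two rows of the table in the introduction. In particular, buffers of size $O(\delta\eps^{-1}\log^2N)$ always suffice.

\section{Lower Bound}
\label{sec:lower}
\begin{theorem}
\label{thm:lower}
For all integers $k\ge2$ and $\delta\ge1$, there is a network with $N=k2^k$ and $H=k+1$ that has the following property. If a policy achieves $(\eps,p)$ and $\eps'=\eps+Hp$ lies in $(0,1/10]$, then
\[
B\ge\frac{\delta\sqrt k}{80\,\eps'}\ge\frac{\delta\sqrt{\log_2N}}{120\,\eps'} .
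\]
This holds even if the policy knows all future states.
\end{theorem}
\begin{IEEEproof}
The queues are the pairs $(j,x)$ with $1\le j\le k$ and $x\in\{-1,1\}^k$. The state $(s,\sigma)$ is uniform on $\{1,\dots,k\}\times\{-1,1\}$. There is one action, of cost zero. In state $(s,\sigma)$, each queue $(j,x)$ with $x_s=\sigma$ can send $\delta$ packets. If $j<k$, they go to $(j+1,x')$, where $x'$ is $x$ with coordinate $s$ flipped. If $j=k$, they are delivered. Each queue $(1,x)$ with $x_s=-\sigma$ is offered $\delta$ packets. Thus $\mu$ is $\delta$-bounded, and
\[
(\dv\mu)_{(j,x)}=-\delta\sigma x_s .
\]

The links form $k+1$ stages, counting entry and exit. Each stage has total capacity $F=\delta2^{k-1}$ in every slot, so $\E[\Loss(T)]\le(\eps'+o(1))FT$. Let $u_\ell(t)$ be $\mu_\ell(t)$ minus the number of real packets carried. Let $d(t)$ count the drops at the queues, and let $R(t)$ be the backlogs. Then
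\begin{equation}
\label{eq:cons}
\dv\mu(t)=R(t+1)-R(t)+\dv u(t)+d(t).
\end{equation}
Every delivered packet crosses every stage. So, during the first $T$ slots, the unused capacity of each stage is at most $\Loss(T)$. The total number of drops is also at most $\Loss(T)$.

Split time into blocks of $km$ slots, where $m\ge1$ is an integer. For one block, let $G_s$ be the sum of $\sigma$ over the slots in which coordinate $s$ is chosen. Define
\[
\phi_{(j,x)}=-\sum_s\mathrm{sign}(G_s)\,x_s .
\]
The coordinates $x_s$ are orthogonal on $\{-1,1\}^k$. Hence $\langle\phi,\dv\mu(t)\rangle$ sums to $\delta N\|G\|_1$ over the block, and $\|\phi\|_1\le N\sqrt k$. Moreover $|\phi_n|\le k$, and $|\nabla_\ell\phi|\le2$ on links between queues.

Take the inner product of \eqref{eq:cons} with $\phi$ in each block, and sum over the $T/(km)$ blocks of a horizon $T$. This gives
\[
\delta N\sum_{\text{blocks}}\|G\|_1\le\frac T{km}\,BN\sqrt k+\big(2(k-1)+2k+k\big)\Loss(T).
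\]
Take expectations, let $T\to\infty$, and use $kF=\delta N/2$ to obtain
\[
\delta\,\E\|G\|_1\le B\sqrt k+\tfrac52\eps'\delta km .
\]
We have $\E G_s^2=m$ and $\E G_s^4\le m+3m^2\le4m^2$. H\"older's inequality gives $\E|G_s|\ge(\E G_s^2)^{3/2}(\E G_s^4)^{-1/2}\ge\sqrt m/2$. Therefore
\[
B\ge\tfrac12\delta\sqrt{km}\,\big(1-5\eps'\sqrt m\big).
\]
Choose $\sqrt m=\lfloor1/(10\eps')\rfloor\ge1/(20\eps')$, and note that $\log_2N\le2k$.
\end{IEEEproof}

The bound persists under the Slater condition of \cite{SN}. To see this, allow the controller to switch links off, and charge $-1$ per offered packet. Then $\fopt=-F$, and the same proof applies with $\mu(t)$ denoting the full capacities. Using stage $j=0,\dots,k$ with probability $j/k$ gives strict slack at every queue.

\begin{corollary}
\label{cor:law}
Fix $a\ge1$. Let $N\ge16$ and $0<\eps\le\min[1/20,1/\sqrt{\ln N}]$. Let $B^*$ be the least buffer size with which $(\eps,0)$ is achievable in every $\delta$-bounded network that has $N$ queues and $H\le(\log_2N)^a$. Then
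\[
c_0\,\frac{\delta\sqrt{\ln N}}{\eps}\;\le\;B^*\;\le\;C_a\,\frac{\delta\sqrt{\ln N}}{\eps}\,(\ln\ln N)^2 ,
\]
where $c_0>0$ is absolute and $C_a$ depends only on $a$. The same bounds hold, with no restriction on $H$, for achieving $(\eps,\eps/(\log_2N)^a)$.
\end{corollary}
\begin{IEEEproof}
For the upper bounds, apply Theorem \ref{thm:refined} with $\eps/2$ and $L=a\ln\log_2N$. For the lower bounds, apply Theorem \ref{thm:lower} with the largest $k$ such that $k2^k\le N$, and add isolated queues. Then $k=\Theta(\log N)$, $k+1\le\log_2N$, and $\eps'\le2\eps$.
\end{IEEEproof}

\section{Asynchronous Networks}
\label{sec:async}
The lower bound uses states that activate many links at once. Call a network \emph{asynchronous} if $\sum_\ell\mu_\ell(t)\le1$ always. Uniformizing a network with Poisson arrivals and exponential transmission times gives a model of this type. In such networks the dependence on $N$ and $H$ disappears. The key is the following lemma, which is proved in the Appendix.

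\begin{lemma}
\label{lem:beta}
Let $B$ be odd. There are a positive probability vector $\omega$ on $\{0,\dots,B\}$, a function $\psi$ with mean zero under $\omega$, and numbers $\beta(m,n)\in[0,1]$ with $\beta(0,n)=\beta(m,B)=0$, such that $J(m,n)=\omega(m)\omega(n)\beta(m,n)$ satisfies
\begin{align}
J(m,n)-J(m+1,n-1)&=\omega(m)\omega(n)\,[\psi(m)-\psi(n)]\qquad(0\le m,n\le B),\label{eq:J}\\
\textstyle\sum_{m,n}J(m,n)&\ge1-9/(B+2).\label{eq:eff}
\end{align}
Here $J$ is zero outside $\{0,\dots,B\}^2$.
\end{lemma}

\begin{theorem}
\label{thm:async}
In every asynchronous network and for every $B\ge1$, a policy that does not know $\pi$ achieves $(9/(B+1),0)$.
\end{theorem}
\begin{IEEEproof}
The inputs constructed in Lemma \ref{lem:reduce} are now asynchronous. It is enough to give a rule with loss $(9/(B+2),0)$ on such inputs for odd $B$; for even $B$, use $B-1$.

Initially, put independent $\omega$-distributed numbers of fake packets in the buffers. They are stored and forwarded like real ones. Let $R_n$ be the total number of packets in queue $n$. When link $(i,j)$ has an opportunity, use it with probability $\beta(R_i,R_j)$, where $R_0$ is a fresh sample from $\omega$. The rule never sends from an empty queue or to a full one.

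We claim that $\Pi(R)=\prod_{n\ge1}\omega(R_n)$ is stationary. Under $\Pi$, consider the probability of entering a configuration $R$ through link $(i,j)$, minus that of leaving it through this link. For a link between queues, this equals
\[
c_{ij}\,\Pi(R)\,\frac{J(R_i+1,R_j-1)-J(R_i,R_j)}{\omega(R_i)\omega(R_j)}=c_{ij}\,\Pi(R)\,[\psi(R_j)-\psi(R_i)],
\]
by \eqref{eq:J}. For an entry or exit link, the same expression is averaged over $R_0$, which replaces $\psi(R_0)$ by zero. The sum over all links is $\Pi(R)\sum_n\psi(R_n)(\dv c)_n=0$. This proves the claim.

Consequently, in every slot, every link $\ell$ carries $c_\ell\sum_{m,n}J(m,n)$ packets in expectation. By \eqref{eq:eff}, the expected number of rejections in $T$ slots is at most $9FT/(B+2)$. No admitted packet is dropped, and at most $NB$ remain in the buffers, so \eqref{eq:rule} holds.
\end{IEEEproof}

This is optimal up to the factor $9$. A single queue that sees either one arrival or one service in each slot, with equal probabilities, already loses a fraction $1/(B+1)$.

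\section{Conclusion}
\label{sec:concl}
Every stochastic network can run at optimal cost and end-to-end loss $\eps$ with buffers of size $O(\delta\eps^{-1}\log^2N)$, and some networks need $\Omega(\delta\eps^{-1}\sqrt{\log N})$. The lower bound is tight up to $(\log\log N)^2$ in the two regimes of Corollary \ref{cor:law}. For asynchronous networks the answer is $\Theta(1/\eps)$. Two questions remain open. For end-to-end loss on routes of unrestricted length, the exponent of $\log N$ is only shown to lie between $1/2$ and $2$. Also, forwarding uses only messages between neighbors, but the planning done once per epoch is centralized.

\begin{thebibliography}{99}
\bibitem{Neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{TE} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol. 37, 1992.
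\bibitem{NeelyED} M. J. Neely, ``Optimal energy and delay tradeoffs for multiuser wireless downlinks,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{HN} L. Huang and M. J. Neely, ``Delay reduction via Lagrange multipliers in stochastic network optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 56, 2011.
\bibitem{LIFO} L. Huang, S. Moeller, M. J. Neely, and B. Krishnamachari, ``LIFO-backpressure achieves near-optimal utility-delay tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol. 21, 2013.
\bibitem{BCP} S. Moeller, A. Sridharan, B. Krishnamachari, and O. Gnawali, ``Routing without routes: The backpressure collection protocol,'' in \emph{Proc. IPSN}, 2010.
\bibitem{SN} S. Supittayapornpong and M. J. Neely, ``Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers,'' arXiv:1501.03457, 2015.
\bibitem{LMS} L. B. Le, E. Modiano, and N. B. Shroff, ``Optimal control of wireless networks with finite buffers,'' in \emph{Proc. IEEE INFOCOM}, 2010.
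\bibitem{GLS} P. Giaccone, E. Leonardi, and D. Shah, ``Throughput region of finite-buffered networks,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol. 18, 2007.
\bibitem{ABS} B. Awerbuch, A. Brinkmann, and C. Scheideler, ``Anycasting in adversarial systems: Routing and admission control,'' in \emph{Proc. ICALP}, 2003.
\bibitem{Martin} J. B. Martin, ``Large tandem queueing networks with blocking,'' \emph{Queueing Syst.}, vol. 41, 2002.
\bibitem{JMS} P. R. Jelenkovi\'c, P. Mom\v{c}ilovi\'c, and M. S. Squillante, ``Buffer scalability of wireless networks,'' IBM Research Report RC23781, 2005.
\bibitem{XLTL} C. H. Xia, Z. Liu, D. Towsley, and M. Lelarge, ``Scalability of fork/join queueing networks with blocking,'' in \emph{Proc. ACM SIGMETRICS}, 2007.
\bibitem{VTF} B. N. Vellambi, N. Torabkhani, and F. Fekri, ``Throughput and latency in finite-buffer line networks,'' arXiv:1012.2628, 2010.
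\bibitem{AL} B. Awerbuch and F. T. Leighton, ``A simple local-control approximation algorithm for multicommodity flow,'' in \emph{Proc. FOCS}, 1993.
\bibitem{RSW} Y. Rabani, A. Sinclair, and R. Wanka, ``Local divergence of Markov chains and the analysis of iterative load-balancing schemes,'' in \emph{Proc. FOCS}, 1998.
\bibitem{SS} T. Sauerwald and H. Sun, ``Tight bounds for randomized load balancing on arbitrary network topologies,'' in \emph{Proc. FOCS}, 2012.
\bibitem{BDKY} I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, ``Disorder, entropy and harmonic functions,'' \emph{Ann. Probab.}, vol. 43, 2015.
\bibitem{SRS} A. Schild, S. Rao, and N. Srivastava, ``Localization of electrical flows,'' in \emph{Proc. SODA}, 2018.
\bibitem{CKMST} P. Christiano, J. A. Kelner, A. Madry, D. A. Spielman, and S.-H. Teng, ``Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs,'' in \emph{Proc. STOC}, 2011.
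\bibitem{CT} C. Cocozza-Thivent, ``Processus des misanthropes,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 70, 1985.
\end{thebibliography}

\appendix
This appendix proves Lemma \ref{lem:beta}. Write $B=2h+1$. For $0\le m\le h$, define
\[
\omega(m)=\frac{(m+1)^2}{\Omega},\qquad\lambda_m=\frac{\omega(m-1)}{\omega(m)}=\Big(\frac m{m+1}\Big)^2,\qquad\psi(m)=\frac{\lambda_m^2-1}2,
\]
where $\Omega=(h+1)(h+2)(2h+3)/3$. Extend these by $\omega(B-m)=\omega(m)$ and $\psi(B-m)=-\psi(m)$, and set $\omega=\psi=0$ outside $\{0,\dots,B\}$. Then $\omega$ is a probability vector, and $\psi$ is increasing on $\{0,\dots,B\}$ with mean zero. For $0\le m,n\le B$, define $\beta$ through
\[
J(m,n)=\sum_{j\ge0}\omega(m+j)\,\omega(n-j)\,[\psi(m+j)-\psi(n-j)] .
\]
Equation \eqref{eq:J} is immediate.

\emph{Nonnegativity.} On a line $a+b=\text{const}$, the summand $\omega(a)\omega(b)[\psi(a)-\psi(b)]$ is antisymmetric in $(a,b)$. It is nonnegative for $a\ge b$ and nonpositive for $a\le b$. So the full sum along the line is zero, and its tails $J(m,n)$ are nonnegative. The values $J(0,n)$ and $J(m,B)$ are full sums and vanish.

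\emph{The bound $\beta\le1$.} If $m<n$, the terms with $m\le a\le n$ cancel, so $J(m,n)=J(n+1,m-1)\le J(n,m)$. We may therefore assume $m\ge n$. By \eqref{eq:J} and downward induction on $m$ along each line, it is enough to show
\begin{equation}
\label{eq:ind}
\psi(m)-\psi(n)+\frac{\omega(m+1)\,\omega(n-1)}{\omega(m)\,\omega(n)}\le1 .
\end{equation}
There are three cases.

1) If $n\le h<m$, the left side equals $1-(\lambda_n-\lambda_{B-m})^2/2$.

2) If $n\le m\le h$, put $u=\lambda_n$ and $v=\omega(m)/\omega(m+1)$. Then $u\le\lambda_m\le v\le1$, so
\[
\psi(m)-\psi(n)\le(v^2-u^2)/2\le v-u\le1-u/v,
\]
which is \eqref{eq:ind}.

3) If $h<n\le m$, the substitution $(m,n)\mapsto(B-n,B-m)$ preserves \eqref{eq:ind} and leads to case 2.

\emph{Efficiency.} In $\sum_{m,n}J(m,n)$, the summand indexed by $(a,b)$ occurs $a+1-(a+b-B)^+$ times. By antisymmetry, any part of this count that depends only on $a+b$ contributes zero. Put $d_m=\omega(m)-\omega(m-1)$, which equals $(2m+1)/\Omega$ for $m\le h$. Then
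\[
\sum_{m,n}J(m,n)=\sum_a\omega(a)\psi(a)\Big(a-\frac B2\Big)=\sum_{m=0}^h(B-2m)\Big(d_m-\frac{d_m^2}{2\omega(m)}\Big).
\]
Summation by parts gives $\sum_{m\le h}(B-2m)d_m=1-\omega(h)$. Also, $d_m^2/(2\omega(m))\le2/\Omega$ and $\sum_{m\le h}(B-2m)=(h+1)^2$. The total is therefore at least $1-3\omega(h)$. Finally,
\[
\omega(h)=\frac{3(h+1)}{(h+2)(2h+3)}\le\frac3{B+2},
\]
which proves \eqref{eq:eff}.

\end{document}
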